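# Robust feedback for chains of integrators: the trade-off between the perturbation bound and the time of motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust feedback synthesis for chains of integrators with a bounded multidimensional control, where each link has an unknown time-varying coefficient in $[1-\Delta,1+\Delta]$. For every $\Delta<1$ we construct an explicit controllability function and a global feedback. We estimate the time of motion from above, and we prove an estimate from below that holds for all causal controls. In a fixed dimension the feedback is time-optimal in the worst case, up to a factor independent of $\Delta$ and of the initial point. For one chain of length $n$, the least guaranteed time from the unit ball has order $(1-\Delta)^{1-n}$ as $\Delta\to1$. For every $\Delta\in(0,1)$ it grows exponentially in $n$, at a rate asymptotic to $\pi^2/(8\ln(1/\Delta))$ as $\Delta\to0$. A local version allows additional triangular perturbations of any given size.

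## 1. Introduction and Problem Statement

A feedback that has to work for a wider range of perturbations needs more time to bring a system to rest. We determine how much more, for the systems studied by Korobov and Revina [1].

Consider the system
$$\dot x=(A_0+K+R_0(t,x)+R_1(t,x))x+B_0u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad \|u\|\le1. \tag{1}$$
The coordinates $x_{i,j}$, $1\le i\le r$, $1\le j\le n_i$, form chains of lengths $n_1\ge\dots\ge n_r$. We call $h_{i,j}=n_i-j+1$ the *height* of $x_{i,j}$. The pair $(A_0,B_0)$ describes the equations $\dot x_{i,j}=x_{i,j+1}$ for $j<n_i$ and $\dot x_{i,n_i}=u_i$. The matrix $K$ is known and satisfies $K=B_0B_0^*K$. The matrices $R_0$ and $R_1$ are continuous and unknown:

- $R_0$ vanishes wherever $A_0$ does, and its entries are at most $\Delta$ in modulus.
- An entry of $R_1$ may be nonzero only if the height of its column is at least the height of its row. These entries are at most $\Delta_1$ in modulus.

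This covers all the perturbation structures of [1]. In the *superdiagonal case* $K=0$, $R_1=0$, the system is
$$\dot x_{i,j}=a_{i,j}\,x_{i,j+1}\quad(j<n_i),\qquad \dot x_{i,n_i}=u_i,\qquad |a_{i,j}-1|\le\Delta. \tag{2}$$
If $\Delta\ge1$, a link may be cut, so we assume $0<\Delta<1$ throughout.

The controllability function method is due to Korobov [2]; its integral form was developed by Korobov and Sklyar [3]. Korobov and Revina [1] take the controllability function $\Theta$ and the control of the unperturbed system. For (2) they prove
$$T\le\Theta(x_0)/\gamma\qquad\text{when}\qquad\Delta=(1-\gamma)/\rho(\widetilde G),\quad 0<\gamma<1. \tag{3}$$
Here $T$ is the time of motion and $\rho(\widetilde G)$ is the spectral radius of an explicit matrix. They also give a local version for (1). Already for the double integrator, (3) requires $\Delta<0.071$. Related perturbation ranges are found in [4, 5].

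It is known that large perturbations of triangular structure can be tolerated if the feedback is redesigned. See [6, 7] for quadratic Lyapunov functions and [8] for finite-time stabilization. Designs for perturbed chains with estimates of the time from above are given in [9, 10]. Recent work on bounded finite-time control of unperturbed linear systems includes [11, 12]. Our contribution is therefore quantitative. To our knowledge, the dependence of the best possible time on $\Delta$ and $n$ has not been determined before.

**Definition 1.1.** A control $u(x)$ with $\|u(x)\|\le1$ on $Q$ solves the *robust feedback synthesis* in $Q$ if, for every admissible perturbation, every closed-loop trajectory starting in $Q$ stays in $Q$ and reaches the origin in finite time. The synthesis is *global* if $Q=\mathbb R^n$.

For the estimate from below we admit a much wider class of controls.

**Definition 1.2.** Fix an initial point $x_0$ of (2). A *strategy* assigns a measurable control with $\|u(t)\|\le1$ to each admissible family of continuous coefficients $a_{i,j}(t)$. Families that agree on $[0,t]$ must receive controls that agree almost everywhere on $[0,t]$. The strategy *guarantees the time* $T$ if all resulting trajectories vanish for $t\ge T$. The infimum of the times that can be guaranteed is denoted by $T_\Delta(x_0)$.

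A strategy may thus use memory and may observe the perturbation. Only the future of the perturbation is hidden from it.

Theorem 3.1 replaces (3) by a two-sided estimate of $T_\Delta(x)$, valid for all $\Delta<1$, all dimensions and all $x$. Its upper side is attained by an explicit feedback. The exponential rates of the two sides agree asymptotically as $\Delta\to0$ and as $\Delta\to1$. For intermediate $\Delta$ we determine the rate only up to an absolute constant factor.

Section 2 collects the known facts we use. Section 3 states the main theorem, which is proved in Sections 3.1 and 3.2. Section 3.3 treats system (1), and Section 3.4 gives examples.

## 2. Background: Controllability Functions and Two Classical Inequalities

We use the following standard form of the method of [2]. Let
$$H=\operatorname{diag}(h_{i,j}),\qquad D(\Theta)=\operatorname{diag}(d_{i,j}\Theta^{-h_{i,j}}),\quad d_{i,j}>0.$$
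Let $W$ be symmetric with $W>0$ and $HW+WH>0$, and put $F=W^{-1}$. For $x\ne0$ consider the equation
$$(FD(\Theta)x,D(\Theta)x)=1. \tag{4}$$
With $p=FD(\Theta)x$, the derivative of the left side in $\Theta$ is $-2(HWp,p)/\Theta<0$. Hence (4) has a unique positive root $\Theta(x)$, which is smooth for $x\neq0$. Put $\Theta(0)=0$. The sets $\{\Theta\le c\}$ are ellipsoids that shrink to the origin as $c\to0$. Along any trajectory, away from the origin, (4) gives
$$(Wp,p)=1,\qquad \dot\Theta=\frac{\Theta\,(p,D(\Theta)\dot x)}{(HWp,p)}. \tag{5}$$

Next, let $\lambda_1,\dots,\lambda_m$ be distinct positive numbers. The Cauchy matrix $\mathcal C=(1/(\lambda_j+\lambda_k))$ is positive definite, and [13, §1.2.3, Exercises 41 and 44]
$$(\mathcal C^{-1})_{jj}=2\lambda_j\prod_{k\ne j}\Big(\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}\Big)^2,\qquad \sum_{j,k}(\mathcal C^{-1})_{jk}=2\sum_j\lambda_j .$$
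Consequently every real polynomial $f(t)=\sum_{h=1}^mc_ht^h$ satisfies
$$c_h^2\le(2m^2)^{2h}\int_0^1f^2\,\frac{dt}t,\qquad \Big(\int_0^1f\,\frac{dt}t\Big)^2\le2m\int_0^1f^2\,\frac{dt}t. \tag{6}$$
Both bounds follow from the Cauchy–Schwarz inequality. For the first take $\lambda_h=h$, so that
$$(\mathcal C^{-1})_{hh}=\frac h2\Big(\frac{(m+h)!}{h!^2\,(m-h)!}\Big)^2\le(2m^2)^{2h}.$$
For the second take $\lambda_h=1/h$ and the vector $(c_h/h)$.

Finally, we need the Poisson inequality for a strip. Put
$$\omega(t)=\frac1{2\alpha\cosh(\pi t/2\alpha)}.$$
This is an even probability density with variance $\alpha^2$. If $f$ is analytic and bounded in the closed strip $|\operatorname{Im}\zeta|\le\alpha$, then for real $\xi$
$$\ln|f(\xi)|\le\int_{\mathbb R}\omega(t)\,\max_\pm\ln|f(\xi+t\pm\mathrm i\alpha)|\,dt. \tag{7}$$

## 3. The Robust Feedback Synthesis and the Time of Motion

Put
$$L=\ln\frac1\Delta,\qquad\kappa=\frac{1+\Delta}{1-\Delta},\qquad \mathcal N_q(x)=\max_{i,j}\;q^{(n_i+j)/2}\big((1-\Delta)|x_{i,j}|\big)^{1/h_{i,j}}.$$

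**Theorem 3.1.** *There are an absolute constant $C$ and numbers $1<q_-\le q_+$, depending only on $\Delta\in(0,1)$, such that*
$$\frac\kappa4\le q_-\le q_+\le16\kappa,\qquad \ln q_\pm=\frac{\pi^2}{8L}\Big(1+O\Big(\frac{\ln L}L\Big)\Big)\quad\text{as }\Delta\to0, \tag{8}$$
*and the following holds for all $n_1,\dots,n_r$.*

*The control (13) below solves the global robust feedback synthesis for system (2). Its controllability function satisfies $\dot\Theta\le-1$, so the time of motion from $x$ is at most $\Theta(x)$. For all $x\in\mathbb R^n$,*
$$\frac{\mathcal N_{q_-}(x)}{6n^3}\le T_\Delta(x)\le\Theta(x)\le Cn^6\,\mathcal N_{q_+}(x). \tag{9}$$

Since $q_+/q_-\le64$, the ratio $\Theta(x)/T_\Delta(x)$ is bounded by a constant depending only on $n$.

**Corollary 3.2.** *For one chain of length $n\ge2$, let $\mathcal T(n,\Delta)=\sup_{\|x\|\le1}T_\Delta(x)$.*

1. *For fixed $n$, $\ \mathcal T(n,\Delta)\asymp(1-\Delta)^{1-n}$ uniformly in $\Delta\in(0,1)$.*
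2. *Uniformly in $n$ and in sufficiently small $\Delta$,*
$$\ln\mathcal T(n,\Delta)=\frac{\pi^2n}{8L}\Big(1+O\Big(\frac{\ln L}L\Big)\Big)+O(\ln n).$$
3. *Let $n\to\infty$, with $\ln T/\ln n\to\infty$ and $\ln T/n\to0$. Then the supremum of those $\Delta$ for which $\mathcal T(n,\Delta)\le T$ equals*
$$\exp\Big(-(1+o(1))\frac{\pi^2n}{8\ln T}\Big).$$

*Proof.* For $q=q_\pm$, the maximum of $\mathcal N_q$ on the unit ball is $\max_{1\le h\le n}q^{n-(h-1)/2}(1-\Delta)^{1/h}$. The term $h=1$ equals $(1-\Delta)q^n$. The ratio of any other term to it is at most $(q(1-\Delta))^{-(h-1)/h}\le4$. Claims 1 and 2 now follow from (8) and (9).

For claim 3, apply claim 2 with $L=(1\pm\varepsilon)\pi^2n/(8\ln T)$ and use that $\mathcal T$ is nondecreasing in $\Delta$. ∎

### 3.1. Superdiagonal perturbations: the construction of the control

Consider the increasing function
$$\delta(\ell)=\tfrac1{200}\,\ell^{5/4}e^{-\pi^2/(8\ell)},\qquad 0<\ell\le\tfrac12,$$
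and put $\Delta_0=\delta(1/2)$. Fix a chain of length $m\le n$. We define a symmetric Toeplitz matrix $P$ of order $m+1$, with $P_{jj}=1$, and numbers $q_+,q,b,\mu,\nu$.

*Case I: $\Delta>\Delta_0$.* Put $P_{j,j\pm1}=-1/3$ and $P_{jk}=0$ for $|j-k|>1$. Put
$$q=q_+=16\kappa,\qquad b=1,\qquad\mu=\tfrac12,\qquad\nu=4.$$

*Case II: $\Delta\le\Delta_0$.* Define $\ell_+$ by $\delta(\ell_+)=\Delta$, and put
$$q_+=e^{\ell_+},\quad\ell=\max\Big\{\ell_+,\frac1{2n}\Big\},\quad q=e^\ell,\quad b=e^{-\ell/2},\quad\mu=\frac\ell2,\quad\nu=\frac{11}\ell .$$
For $j\ne k$ put
$$P_{jk}=(-1)^{j-k}e^{-\ell(j-k)^2/4}\,\frac{\sin(\vartheta(j-k))}{\vartheta(j-k)},\qquad\vartheta=\frac\pi2-\ell.$$

Taking logarithms in $\delta(\ell_+)=\Delta$ gives $\pi^2/(8\ell_+)=L-O(\ln L)$. This is the asymptotic formula (8) for $q_+$. In both cases $q_+\le16\kappa$.

Case I uses the familiar device of small cross terms with widely separated weights, as in [7, 14]. Case II is the one that produces the constant $\pi^2/8$.

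Within one chain we write $h_j=m+1-j$ for $1\le j\le m+1$, and $t^Hp=(t^{h_j}p_j)_j$. A vector $p\in\mathbb R^m$ is extended by zeros when necessary.

**Lemma 3.3.** *The matrix $P$ is positive definite, and its condition number is at most $2^{\nu-1}$. For all $p\in\mathbb R^m$ and $a_1,\dots,a_m\in[1-\Delta,1+\Delta]$,*
$$\sum_{j=1}^ma_jq^jp_j(Pp)_{j+1}\le-\mu\,b^{-2m}\,(Pb^Hp,b^Hp). \tag{10}$$

*Proof. Case I.* The spectrum of $P$ lies in $[1/3,5/3]$. Put $v_j=\sqrt{a_jq^j}\,p_j$. Since $(Pp)_{j+1}=p_{j+1}-(p_j+p_{j+2})/3$, the left side of (10) is at most
$$-\Big(\frac13-\sqrt{\frac\kappa q}-\frac{\sqrt\kappa}{3q}\Big)\|v\|^2\le-\frac{\|v\|^2}{16}.$$
As $a_jq^j\ge16$, this is at most $-\|p\|^2\le-\frac12(Pp,p)$.

*Case II.* Let $\psi$ be a random variable uniform on $[-\vartheta,\vartheta]$. Let $\eta$ be independent of $\psi$, with density $(\pi\ell)^{-1/2}e^{-\eta^2/\ell}$. Then $\mathbb Ee^{\mathrm ik\eta}=e^{-\ell k^2/4}$. For a real vector $z$ put
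$$\hat z=\sum_j(-1)^jz_je^{\mathrm ij(\psi+\eta)},\qquad\text{so that}\qquad (Pz,z)=\mathbb E|\hat z|^2 .$$

The density of $\psi+\eta$ modulo $2\pi$ is even and does not exceed $1/(2\vartheta)$. At a point of $[0,\pi]$, the values $\psi\in[\vartheta-\ell,\vartheta]$ alone contribute to this density at least
$$\frac{\ell}{2\vartheta\sqrt{\pi\ell}}\,e^{-(\pi/2+2\ell)^2/\ell}\ge\frac1{2\vartheta\chi},\qquad\text{where}\quad\chi=\sqrt{\frac\pi\ell}\,\exp\Big(\frac{\pi^2}{4\ell}+2\pi+2\Big).$$
By Parseval's identity, $P>0$ and its condition number is at most $\chi$. For $\ell\le1/2$ we have $\ln(2\chi)\le7.5/\ell\le\nu\ln2$.

Now put $z_j=q^{j/2}p_j$ and $v_j=(a_j-1)z_j$. We have
$$q^{(j-k)/2}P_{j+1,k}=-e^{-\ell/4}(-1)^{j-k}e^{-\ell(j-k)^2/4}\,\mathbb Ee^{\mathrm i(j-k+1)\psi}.$$
Hence the left side of (10) equals
$$-e^{-\ell/4}\operatorname{Re}\mathbb E\big[e^{\mathrm i\psi}(\hat z+\hat v)\overline{\hat z}\,\big].$$
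Here $\cos\psi\ge\sin\ell$ and $(Pv,v)\le\chi\Delta^2(Pz,z)$. By the Cauchy–Schwarz inequality the last expression is at most
$$-e^{-\ell/4}(\sin\ell-\Delta\sqrt\chi)\,(Pz,z).$$
Since $\Delta\le\delta(\ell)$, we get $\Delta\sqrt\chi\le\pi^{1/4}e^{\pi+1}\ell/200<0.42\,\ell$. Also $\sin\ell>0.95\,\ell$. Finally, $(Pz,z)=q\,b^{-2m}(Pb^Hp,b^Hp)$ and $qe^{-\ell/4}\ge1$. This proves (10). ∎

The matrix $P$ need not satisfy the monotonicity condition required for (4), so we average it over dilations. Put $N=2m+\nu$ and $w(t)=\min\{1,t^{-N}\}$. For $1\le j\le m+1$ and $1\le k\le m$ let
$$W_{jk}=P_{jk}\int_0^\infty t^{h_j+h_k}w(t)\,\frac{dt}t=\frac{N\,P_{jk}}{(h_j+h_k)(N-h_j-h_k)}. \tag{11}$$
By $W$ we mean the square matrix $(W_{jk})_{j,k=1}^m$. The extra row $j=m+1$ will define the control. Put
$$\Lambda=\frac{2(2n+\nu)}{\mu\,b^{\nu+1}}.$$
In both cases $\Lambda\le192e^6n^2$.

**Lemma 3.4.** *For all nonzero $p\in\mathbb R^m$ and all $a_1,\dots,a_m\in[1-\Delta,1+\Delta]$:*

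- **(a)** $(Wp,p)>0$ *and* $(HWp,p)>0$;
- **(b)** $\Lambda\sum_{j,k=1}^ma_jq^jp_jW_{j+1,k}\,p_k\le-(HWp,p)$;
- **(c)** $\big(\sum_kW_{m+1,k}\,p_k\big)^2\le3m\,(Wp,p)$;
- **(d)** $p_j^2\le(2m^2)^{2h_j}(Wp,p)$, *and hence* $(W^{-1})_{jj}\le(2m^2)^{2h_j}$.

*Proof.* Put $\varphi(t)=(Pt^Hp,t^Hp)$, which is positive for $t>0$, and $I=\int_1^\infty\varphi(t)t^{-N-1}dt$. By (11),
$$(Wp,p)=\int_0^\infty\varphi\,w\,\frac{dt}t,\qquad2(HWp,p)=NI.$$
This gives (a).

By Lemma 3.3, $\varphi(2t)\le2^{\nu-1}4^m\varphi(t)=2^{N-1}\varphi(t)$. Thus the half-line $t\ge2$ contributes at most $I/2$ to $I$, and so
$$\int_1^\infty\varphi(t)t^{-N-2}dt\ge I/4.$$
Apply (10) to the vector $t^Hp$, multiply by $w(t)/t^2$ and integrate. On the right keep only $t\ge1/b$. We obtain
$$\sum_{j,k}a_jq^jp_jW_{j+1,k}\,p_k\le-\mu b^{-2m}\int_{1/b}^\infty\varphi(bt)\,t^{-N-2}dt\le-\frac{\mu b^{\nu+1}I}4=-\frac{\mu b^{\nu+1}}{2N}(HWp,p).$$
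This gives (b).

The polynomial $f(t)=(Pt^Hp)_{m+1}$ satisfies $f^2\le\varphi$, because $P_{m+1,m+1}=1$. The sum in (c) equals $\int_0^\infty fw\,dt/t$. Use (6) on $(0,1)$ and the Cauchy–Schwarz inequality on $(1,\infty)$. The square of the sum is then at most $(2m+1/N)\int_0^\infty f^2w\,dt/t$, which gives (c).

For (d), apply the first inequality of (6) to each component of $P^{1/2}t^Hp$ and add the results. The coefficient of $t^{h_j}$ in this vector has squared norm $p_j^2P_{jj}=p_j^2$. ∎

*Proof of Theorem 3.1: the synthesis and the estimate from above.* Let $W^{(i)}_{jk}$ be the numbers (11) for $m=n_i$. In (4) take
$$W=\operatorname{diag}(W^{(1)},\dots,W^{(r)}),\qquad d_{i,j}=\sqrt{3n}\,(1-\Delta)\prod_{k=j}^{n_i}(\Lambda q^k). \tag{12}$$
This is allowed by Lemma 3.4(a). With $p=FD(\Theta(x))x$, define
$$u^0_i(x)=\frac1{\sqrt{3n}}\sum_{k=1}^{n_i}W^{(i)}_{n_i+1,k}\,p_{i,k}\quad(x\ne0),\qquad u^0(0)=0. \tag{13}$$
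By Lemma 3.4(c) and (5), $\|u^0(x)\|^2\le(Wp,p)=1$.

Set $a_{i,n_i}=1-\Delta$. Since $D(\Theta)x=Wp$, the closed-loop system (2) satisfies
$$\Theta\,(D(\Theta)\dot x)_{i,j}=\Lambda\,a_{i,j}\,q^j\sum_kW^{(i)}_{j+1,k}\,p_{i,k},\qquad1\le j\le n_i .$$
Now (5) and Lemma 3.4(b) give $\dot\Theta\le-1$. So every trajectory reaches the origin by the time $\Theta(x_0)$ and cannot leave it.

When the coefficients depend on $t$ only, the trajectory is unique, because $u^0$ is smooth away from the origin. The feedback therefore defines a strategy, and $T_\Delta\le\Theta$.

Finally, put $y=D(\Theta)x$. By the triangle inequality and Lemma 3.4(d),
$$1=(Fy,y)^{1/2}\le\sum_{i,j}(2n^2)^{h_{i,j}}|y_{i,j}|.$$
Some term is at least $1/n$. For this term, with $h=h_{i,j}$,
$$\Theta^h\le n\sqrt{3n}\,\big(2n^2\Lambda q^{(n_i+j)/2}\big)^h(1-\Delta)|x_{i,j}|.$$
Hence $\Theta\le4n^{7/2}\Lambda\,\mathcal N_q(x)$. Since $q\le q_+e^{1/(2n)}$, we have $\mathcal N_q\le e^{1/2}\mathcal N_{q_+}$. The last inequality of (9) follows. ∎

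### 3.2. Superdiagonal perturbations: the estimate from below

Fix a strategy that guarantees a time $T$ from $x_0\ne0$. Choose a chain, of length $m$, in which $x_0$ is nonzero. Set the coefficients of the other chains equal to 1, and drop the index of the chosen chain.

Let $X\subset\mathbb R^m$ be the closure of the set of all states visited by this chain, over all times and all perturbations. It is compact. Put
$$M_j=\max_{\bar x\in X}|\bar x_j|\quad(1\le j\le m),\qquad M_{m+1}=1.$$
All $M_j$ are positive. Indeed, if $x_j\equiv0$ along a trajectory ending at the origin, then the whole chain vanishes identically. Since $|x_j(0)|\le M_j$, it suffices to bound $M_j$ in terms of $T$.

**Lemma 3.5.** *Let $\bar x\in X$, let $a_1,\dots,a_{m-1}\in[1-\Delta,1+\Delta]$ be constants, and let $a_m=1$. There are functions $z_1,\dots,z_{m+1}$ on $[0,\infty)$, vanishing for $t>T$, such that*
$$\dot z_k=a_kz_{k+1},\quad z_k(0)=\bar x_k\quad(k\le m),\qquad|z_k|\le M_k\quad(k\le m+1).$$

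*Proof.* The set of initial points for which such functions exist is closed, by weak-$*$ compactness of the controls $z_{m+1}$ in $L^\infty(0,T)$. So it suffices to approximate each visited state $x(t_0)$ by points of this set.

Keep the perturbation on $[0,t_0]$. Change it linearly to the constants $a_k$ on $[t_0,t_0+\varepsilon]$, and hold it constant afterwards. By causality the new trajectory passes through $x(t_0)$ at time $t_0$. At time $t_0+\varepsilon$ it is within $O(\varepsilon)$ of that point. Its part after $t_0+\varepsilon$, shifted in time and taken together with its control, has all the required properties. ∎

Taking all $a_k=1$ and integrating back from $T$, we get
$$M_j\le TM_{j+1}\qquad(1\le j\le m). \tag{14}$$

The first estimate follows the proof of Landau's inequality between a function and its first two derivatives.

**Lemma 3.6.** *With $q=\kappa/4$, for all $j\le m$,*
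$$T\ge q^{(m+j)/2}\big((1-\Delta)M_j\big)^{1/h_j}.$$

*Proof.* Put $\underline a_k=1-\Delta$ for $k<m$, $\underline a_m=1$, and $\beta_k=\underline a_kM_{k+1}/M_k$. Lemma 3.5 with $|\bar x_1|=M_1$ and $a_1=\underline a_1$ gives $\beta_1\ge1/T$.

For $k<m$, apply the lemma with $|\bar x_{k+1}|=M_{k+1}$, $a_k=1+\Delta$ and $a_{k+1}=\underline a_{k+1}$. On $[0,1/\beta_{k+1})$ the function $z_{k+1}$ keeps its sign, and $|z_{k+1}(t)|\ge M_{k+1}(1-\beta_{k+1}t)$. Integrating the equation for $z_k$ gives
$$2M_k\ge\frac{(1+\Delta)M_{k+1}}{2\beta_{k+1}},\qquad\text{that is,}\qquad\beta_{k+1}\ge q\beta_k .$$
Hence $\beta_k\ge q^{k-1}/T$, and
$$(1-\Delta)M_j=\prod_{k=j}^m\frac{1-\Delta}{\beta_k}\le\big((1-\Delta)\,q\,T\,q^{-(m+j)/2}\big)^{h_j}.$$
It remains to note that $(1-\Delta)q\le1$. ∎

Lemma 3.6 gives no exponential growth for $\Delta\le3/5$. The next lemma gives it for every $\Delta>0$. The auxiliary function $E$ and the use of the Poisson inequality come from the theory of quasi-analytic classes; see [15, Chapter IV].

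**Lemma 3.7.** *There is an absolute constant $C_1\ge2$ with the following property. Put*
$$\alpha=\frac\pi2-\frac1{L+2},\qquad\Sigma=L+2\ln(L+2)+C_1,\qquad\ell_-=\frac{\alpha^2}{2\Sigma}.$$
*Then for all $j\le m$,*
$$T\ge\frac1{6m^3}\,e^{\ell_-(m+j)/2}\,M_j^{1/h_j}.$$

*Proof.* For real $\xi$ put
$$E_k(\xi)=e^{k\xi}/M_k\quad(1\le k\le m+1),\qquad E_0=0,\qquad E=\max_kE_k.$$
The function $\ln E$ is convex and piecewise linear, with integer slopes increasing from $1$ to $m+1$. So there are $\xi_1\le\dots\le\xi_m$ such that
$$\ln E(\xi)=(m+1)\xi+\sum_{k=1}^m(\xi_k-\xi)_+ . \tag{15}$$
We will show that the points $\xi_k$ cannot lie too densely.

*Step 1: unperturbed solutions starting on the axes.* Fix $j\le m$ and $\bar x\in X$ with $|\bar x_j|=M_j$. Apply Lemma 3.5 twice.

The first time take all coefficients equal to 1. The second time take $a_{j-1}=1/(1+\Delta)$ if $j>1$, take $a_j=1+\Delta$ if $j<m$, and take all other coefficients equal to 1. In the second solution divide $z_j$ by $1+\Delta$; if $j=m$, divide $z_{m+1}$ by $1+\Delta$ as well. The result solves the unperturbed equations.

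The difference $y$ of the two solutions therefore satisfies
$$\dot y_k=y_{k+1}\quad(k\le m),\qquad|y_k|\le2M_k\quad(k\le m+1).$$
Its initial values are $y_k(0)=0$ for $k\le m$, $k\ne j$, and $y_j(0)=\sigma$, where
$$|\sigma|=\frac{\Delta}{1+\Delta}M_j\ge\frac{\Delta M_j}2.$$

*Step 2: an analytic partition of unity.* Let $Y_k(s)$ be the Laplace transform of $y_k$. Put $s=e^\zeta$ and $g_j(\zeta)=sY_j(s)/\sigma$. The differential equations give
$$\frac{s^{j-k+1}Y_k(s)}\sigma=\begin{cases}g_j(\zeta),&k\le j,\\ g_j(\zeta)-1,&k>j.\end{cases}$$
In the strip $|\operatorname{Im}\zeta|\le\alpha$ we have $|sY_k(s)|\le2M_k/\cos\alpha$. Hence, with $\xi=\operatorname{Re}\zeta$,
$$|g_j(\zeta)-\mathbf 1_{k>j}|\le\frac4{\Delta\cos\alpha}\,\frac{E_j(\xi)}{E_k(\xi)},\qquad1\le k\le m+1.$$
This also holds for $j=0$ and $j=m+1$ if we put $g_0=1$ and $g_{m+1}=0$.

Let $f_j=g_{j-1}-g_j$ for $1\le j\le m+1$. Choose $k$ with $E_k(\xi)=E(\xi)$. Then $\mathbf 1_{k>j-1}-\mathbf 1_{k>j}=\mathbf 1_{k=j}\le E_j(\xi)/E(\xi)$, and so
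$$\sum_{j=1}^{m+1}f_j=1,\qquad|f_j(\zeta)|\le\frac5{\Delta\cos\alpha}\,\frac{E_{j-1}(\xi)+E_j(\xi)}{E(\xi)}. \tag{16}$$
In particular, each $f_j$ is bounded in the strip.

*Step 3: the Poisson inequality.* Put
$$S(\xi)=\int\omega(t)\ln E(\xi+t)\,dt-\ln E(\xi).$$
By (15),
$$S(\xi)=\sum_{k=1}^mG(\xi-\xi_k),\qquad G(\xi)=\int_{|\xi|}^\infty(t-|\xi|)\,\omega(t)\,dt .$$
Since $1\le\alpha\le\pi/2$, we have $\omega(t)\le e^{-|t|}$. For an absolute constant $c_0>0$,
$$\int G=\frac{\alpha^2}2,\qquad0\le G(\xi)\le e^{-|\xi|},\qquad G\ge c_0\ \text{ on }[-1,1]. \tag{17}$$

Observe that
$$(E_{j-1}+E_j)(\xi+t)\le e^{(j-1/2)t+|t|/2}\,(E_{j-1}+E_j)(\xi).$$
Also $\int t\,\omega=0$, $\int|t|\,\omega\le\pi/2$ and $5e^{\pi/4}<11$. Therefore (7) and (16) give, for real $\xi$,
$$|f_j(\xi)|\le\frac{11}{\Delta\cos\alpha}\,\frac{E_{j-1}(\xi)+E_j(\xi)}{E(\xi)}\,e^{-S(\xi)}.$$
Sum over $j$ and use $\cos\alpha\ge1/(2(L+2))$. This yields
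$$S(\xi)\le L+\ln\big(44(L+2)\big)+\ln\sum_{k=1}^{m+1}\frac{E_k(\xi)}{E(\xi)}. \tag{18}$$

To estimate the last sum, put $\bar M_k=\exp(-\sum_{l=k}^m\xi_l)$ and $\bar E_k(\xi)=e^{k\xi}/\bar M_k$. By (15), $\ln\bar E_k$ is the supporting line of $\ln E$ with slope $k$. Hence
$$E_k\le\bar E_k\le E,\qquad\bar E_{k+1}(\xi)/\bar E_k(\xi)=e^{\xi-\xi_k}.$$
Let $J$ be the number of indices $k$ with $|\xi_k-\xi|\le1$. Apart from $J+1$ terms, the sum $\sum_k\bar E_k/E$ is dominated by two copies of $\sum_{l\ge1}e^{-l}$. So this sum is at most $J+3$. By (17), $J\le S(\xi)/c_0$. Thus (18) gives
$$S\le L+\ln\big(44(L+2)\big)+\ln(3+S/c_0).$$
This first implies $S=O(L+2)$. Substituting that bound on the right gives $S(\xi)\le\Sigma$ for all $\xi$, with an absolute constant $C_1\ge2$.

*Step 4: the spacing of the points $\xi_k$.* Integrate the inequality $S\le\Sigma$ over $[\xi_1-\ln m,\ \xi_k+\ln m]$. By (17), each of the first $k$ terms of $S$ contributes at least $\alpha^2/2-2/m$. Hence
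$$\frac{k\alpha^2}2-2\le\Sigma\,(\xi_k-\xi_1+2\ln m).$$
At the point $\xi_1$ we have $E_1=E_l$ for some $l>1$. By (14), $e^{(l-1)\xi_1}=M_l/M_1\ge T^{-(l-1)}$, so $e^{-\xi_1}\le T$. Since $\Sigma\ge2$, we conclude that $e^{-\xi_k}\le e\,m^2Te^{-k\ell_-}$. Multiplying over $k=j,\dots,m$ gives
$$\bar M_j^{1/h_j}\le e\,m^2\,T\,e^{-\ell_-(m+j)/2}. \tag{19}$$

*Step 5: from $\bar M_j$ to $M_j$.* Let $k_1\le j$ and $k_2\ge j+1$ be the left and right slopes of $\ln E$ at $\xi_j$, and put $\theta=e^{-\xi_j}$. At $\xi_j$ we have $E_{k_1}=E_{k_2}=\bar E_j$. Hence $M_k=\theta^{j-k}\bar M_j$ for $k=k_1,k_2$.

Take the solution of Lemma 3.5 with all $a_k=1$ and $|z_j(0)|=M_j$. The function $v(t)=z_{k_1}(\theta t)/M_{k_1}$ satisfies
$$|v|\le1,\qquad|v^{(k_2-k_1)}|\le1\ \text{ a.e.},\qquad|v^{(j-k_1)}(0)|=M_j/\bar M_j.$$
Let $0\le l<k_2-k_1$. The $l$-th forward difference of $v$ with step 2 at a point $t$ has modulus at most $2^l$. It equals $2^lv^{(l)}(\tau)$ for some $\tau\in[t,t+2l]$. Therefore
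$$\|v^{(l)}\|_\infty\le1+2l\,\|v^{(l+1)}\|_\infty .$$
Since $l\le m-1$, downward induction gives $M_j/\bar M_j\le(2m)^{k_2-j}\le(2m)^{h_j}$. Together with (19) and $2e<6$, this proves the lemma. ∎

*End of the proof of Theorem 3.1.* Put $q_-=\max\{\kappa/4,\ e^{\ell_-}\}>1$. Apply Lemmas 3.6 and 3.7 to every chain in which $x_0$ is nonzero. This gives the first inequality of (9).

For small $\Delta$ we have $\ln q_-=\ell_-$, which has the asymptotics stated in (8). Finally, take one chain and $x=(0,\dots,0,1)$ in (9), and let $n\to\infty$. This shows that $q_-\le q_+$. ∎

**Remark 3.1.** By (8), the ratio $\ln q_+/\ln q_-$ tends to 1 as $\Delta\to0$ and as $\Delta\to1$. It is bounded on all of $(0,1)$, because $\ell_-$ is positive and continuous in $\Delta$. The exact exponential rate at a fixed $\Delta$ remains open.

### 3.3. The general case

Let $\Theta$, $W$, $d_{i,j}$ and $u^0$ be as in Section 3.1. Put
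$$\Gamma=\frac{2n\,\|W\|}{\lambda_{\min}(HW+WH)}\cdot\frac{\max d_{i,j}}{\min d_{i,j}}.$$

**Theorem 3.8.** *Let $0<\Delta<1$, $\Delta_1\ge0$ and $0<\gamma<1$. Choose $c>0$ such that*
$$\Gamma\Delta_1\max\{c,c^{n_1}\}\le1-\gamma,$$
*and put $\varepsilon=\big(1+\max_{\Theta(x)\le c}\|B_0^*Kx\|\big)^{-1}$. Then the control*
$$u(x)=\varepsilon\,u^0(x/\varepsilon)-B_0^*Kx$$
*solves the robust feedback synthesis for system (1) in the ellipsoid $Q=\{x:\Theta(x/\varepsilon)\le c\}$. The time of motion from $x_0\in Q$ is at most*
$$\frac{\Theta(x_0/\varepsilon)}\gamma\le\frac{Cn^6}{\gamma\varepsilon}\,\mathcal N_{q_+}(x_0).$$
*Conversely, for all $x_0$ in some neighborhood of the origin, no strategy for (1) guarantees a time smaller than $\mathcal N_{q_-}(x_0)/(12n^3)$.*

*Proof.* The choice of $\varepsilon$ gives $\|u\|\le1$ on $Q$. The variable $\tilde x=x/\varepsilon$ satisfies
$$\dot{\tilde x}=(A_0+R_0+R_1)\tilde x+B_0u^0(\tilde x).$$
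By (5) and the computation in Section 3.1, the function $\Theta=\Theta(\tilde x)$ obeys
$$\dot\Theta\le-1+\frac{(p,\ \Theta D(\Theta)R_1D(\Theta)^{-1}Wp)}{(HWp,p)}.$$
An entry of $\Theta D R_1D^{-1}$ with row height $h$ and column height $h'\ge h$ contains the power $\Theta^{1+h'-h}$. Its exponent lies between $1$ and $n_1$. So for $\Theta\le c$,
$$\dot\Theta\le-1+\Gamma\Delta_1\max\{c,c^{n_1}\}\le-\gamma.$$
Together with (9) and $\mathcal N_q(x/\varepsilon)\le\mathcal N_q(x)/\varepsilon$, this proves the first part.

For the converse, restrict the perturbations to $R_1=0$. There is $\tau>0$ such that $\|B_0^*Kx(t)\|\le1$ on $[0,\tau]$ for all controls, all perturbations and all sufficiently small $x_0$. Suppose a strategy guarantees a time $T\le\tau$. Then $(u+B_0^*Kx)/2$ is a strategy for (2) that guarantees $T$ from $x_0/2$. By (9), every guaranteed time is therefore at least
$$\min\{\tau,\ \mathcal N_{q_-}(x_0)/(12n^3)\}.$$
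Near the origin the second number is the smaller one. ∎

**Remark 3.2.** We keep the bounds $\Delta$ and $\Delta_1$ separate, whereas [1] uses one bound for all entries. Shrinking $Q$ compensates for any $\Delta_1$. It cannot compensate for superdiagonal perturbations, since system (2) is invariant under the dilations $x\mapsto\lambda^Hx$, $t\mapsto\lambda t$.

### 3.4. Stopping a chain of two or three integrators

Consider $\dot x_1=a_1x_2$, $\dot x_2=u$ with $|a_1-1|\le\Delta$. With only the superdiagonal entry perturbed, the matrix in (3) is
$$\widetilde G=\begin{pmatrix}3&3\\12&11\end{pmatrix},\qquad\rho(\widetilde G)=7+2\sqrt{13}.$$
So (3) applies only for $\Delta<0.071$. Theorem 3.1 applies for all $\Delta<1$ and gives, with absolute constants,
$$T_\Delta(x)\asymp\Theta(x)\asymp\frac{|x_1|^{1/2}+|x_2|}{1-\Delta}.$$
For a chain of three integrators it gives
$$T_\Delta(x)\asymp\Theta(x)\asymp\frac{|x_1|^{1/3}}{(1-\Delta)^{5/3}}+\frac{|x_2|^{1/2}+|x_3|}{(1-\Delta)^2}.$$

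For comparison, suppose both coefficients of the latter chain are known to equal $1-\Delta$. Rescaling the coordinates shows that the optimal time from $(1,0,0)$ then has order $(1-\Delta)^{-2/3}$. The additional factor $(1-\Delta)^{-1}$ is the cost of the uncertainty, and no causal control avoids it.
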